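# Importance Reweighting for Noisy Labels: A Short Proof by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classification when training labels are flipped at random, with probabilities that may depend on the class. The main theorem of Liu and Tao says that, after importance reweighting, every surrogate loss can be used in this setting and retains its noise-free consistency rate. Their proof relies on symmetrization, a concentration inequality for suprema, and Talagrand's contraction lemma. We replace these tools with one identity. Keep each noisy example with probability proportional to its weight, and otherwise replace it with a fresh clean example. The result is an exact clean sample, and the centered reweighted risk is a constant multiple of the conditional expectation of its estimation error. The theorem then follows from the inequalities of Jensen and Markov. The argument needs no complexity measure and allows unbounded losses.

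## 1 Introduction

Training labels are often wrong, while most surrogate losses are designed and analyzed for correct ones. It is therefore useful to know when a guarantee for clean data carries over to noisy data.

For class-conditional random classification noise (RCN), Liu and Tao [1] proposed weighting each example by the ratio of the clean to the noisy probability of its label. Their main result [1, Theorem 1] makes two assertions, given accurate knowledge of the noisy conditional probability and the noise rates. First, the method applies to any surrogate loss. Second, it has the consistency rate of the corresponding noise-free method.

The first assertion is a change of measure, so the work lies in the second. The proof in [1] concentrates the weighted generalization error around its mean, bounds the mean by a Rademacher complexity through symmetrization, and removes the weights by contraction. It ends with a complexity under the *noisy* distribution, which must still be related to the clean problem.

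In this paper, we compare the noisy and clean problems directly, by computing one conditional expectation (Lemma 2). None of the steps above is needed, and the proof of the theorem cites no result from learning theory. Separately, we recover the explicit Rademacher bound of [1] with its constants and quantify the effect of estimating the weights.

### 1.1 Related Works

Angluin and Laird [2] introduced RCN. Natarajan et al. [3] treated its class-conditional form by unbiased losses and label-dependent costs. Cortes et al. [4] gave general learning bounds for importance weighting. Xia et al. [5] extended the method of [1] to multi-class neural networks, and Vogel et al. [6, Lemma 1] proved a bound of the same type as in [1] for any bounded likelihood ratio. All of these analyses bound the complexity of the modified loss class. The proofs in [1] and [6] are the simplest we know for the present theorem.

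Our ingredients are classical. Accepting a point with probability proportional to its weight is von Neumann's rejection sampling [7]. Zadrozny et al. [8] used it as a learning algorithm, and Block and Polyanskiy [9] compared it with importance sampling uniformly over function classes. The closest idea is that of averaging out the acceptance coins to obtain a weighted estimator; see Casella and Robert [10] and Chen [11]. Our step is to *refill* the rejected positions from the target distribution. This fixes the sample size and, after centering, adds nothing to the conditional mean. We have not seen it used to analyze reweighted learning. To pass a tail bound through a conditional expectation, we repeat an argument of Panchenko [12, Lemma 1].

Section 2 fixes notation, and Section 3 recalls the noise-free guarantee. Section 4 states the main results, and Section 5 treats estimated weights. The proofs are collected in Section 6, and Section 7 concludes.

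## 2 Problem Setup

Let $(X,Y)\sim D$ take values in $\mathcal X\times\{\pm1\}$. Given $(X,Y)$, the observed label $\hat Y$ equals $-Y$ with probability $\rho_Y$ and equals $Y$ otherwise. We assume that
$$\kappa=1-\rho_{+1}-\rho_{-1}>0 .$$
Write $D_\rho$ for the law of $(X,\hat Y)$, and write $p(y|x)$ and $q(y|x)$ for the conditional label probabilities under $D$ and $D_\rho$. The learner sees an i.i.d. sample $S=(Z_1,\dots,Z_n)$, where $Z_i=(X_i,\hat Y_i)\sim D_\rho$.

Let $F$ be a class of predictors and $\ell\ge0$ any surrogate loss. Put
$$\ell_f(x,y)=\ell(f(x),y),\qquad R(f)=E_D[\ell_f],\qquad \mathcal E(f)=R(f)-\inf_{g\in F}R(g).$$
We assume only that each $R(f)$ is finite and, as usual, that the suprema and minimizers below are measurable.

## 3 The Traditional Classification Problem

For an i.i.d. sample $T=(W_1,\dots,W_n)$ from $D$, the empirical risk and the generalization error are
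$$\hat R_T(f)=\frac1n\sum_{i=1}^n\ell_f(W_i),\qquad G=\sup_{f\in F}\big|\hat R_T(f)-R(f)\big| .$$
A minimizer of $\hat R_T$ has excess risk at most $2G$. As in [1, Section 3], the *consistency rate* of the traditional method is the rate obtained by bounding $G$.

Such a bound is usually given either for $E[G]$ or with high probability. We call a concave, strictly increasing function $\psi$ on $(0,\infty)$ a *confidence bound* if
$$P\big(G>\psi(t)\big)\le e^{-t}\qquad\text{for all }t>0 .$$
The standard VC and Rademacher bounds have this form, with $\psi(t)=r_n+C\sqrt{t/n}$. It will not matter how the bound was obtained.

## 4 Learning with Importance Reweighting

The weight of [1] depends only on $q$ and the noise rates:
$$\beta(x,y)=\frac{q(y|x)-\rho_{-y}}{\kappa\,q(y|x)},$$
with $\beta=0$ where $q=0$. Let $M=\sup\beta$. This is the constant written $(1-U)/(1-\rho_{-1}-\rho_{+1})$ in [1]. The change of measure below is theirs, and we reprove it.

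**Lemma 1.** *Every $D$-integrable $h$ satisfies $E_{D_\rho}[\beta h]=E_D[h]$. Moreover, $\beta\ge0$ and $1\le M\le 1/(1-\max_y\rho_y)$.*

In particular, $M<2$ when both noise rates are below $1/2$. With $\beta_i=\beta(Z_i)$, define
$$\hat R_\beta(f)=\frac1n\sum_{i=1}^n\beta_i\,\ell_f(Z_i),\qquad \bar\beta=\frac1n\sum_{i=1}^n\beta_i .$$
The following identity is the core of the paper.

**Lemma 2.** *One can construct, jointly with $S$, an i.i.d. sample $T$ of size $n$ from $D$ such that, for all $f\in F$,*
$$\hat R_\beta(f)-\bar\beta R(f)=M\,E\big[\hat R_T(f)-R(f)\,\big|\,S\big].\tag{1}$$

The sample $T$ appears only in the analysis. Since $\bar\beta$ is close to $1$ and does not depend on $f$, the identity leads directly to the theorem of Liu and Tao, which we state quantitatively.

**Theorem 1.** *Let $\ell$ be any surrogate loss. Then $\hat R_\beta(f)$ is an unbiased estimate of the clean risk $R(f)$, with nonnegative weights. Suppose that*
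$$\hat R_\beta(\hat f)\le\inf_{f\in F}\hat R_\beta(f)+\gamma,$$
*where $\hat f\in F$ and the tolerance $\gamma\ge0$ may be random. For any $\delta\in(0,1)$ and any confidence bound $\psi$, each of the following holds with probability at least $1-\delta-e^{-n/(8M)}$:*
$$\text{(a)}\quad \mathcal E(\hat f)\le \frac{4M\,E[G]}{\delta}+2\gamma,\qquad\qquad \text{(b)}\quad \mathcal E(\hat f)\le 4M\,\psi\Big(\log\frac e\delta\Big)+2\gamma .$$
*Thus, up to constants depending only on the noise rates, a minimizer of $\hat R_\beta$ has the consistency rate of the traditional method.*

Liu and Tao also state an explicit inequality [1, Proposition 1]. We do not need it for Theorem 1, but our construction recovers it. For a class $\mathcal H$ and a distribution $Q$, let
$$\mathfrak R_Q(\mathcal H)=E\sup_{h\in\mathcal H}\frac2n\sum_{i=1}^n\sigma_ih(A_i),$$
where the $A_i\sim Q$ and the uniform signs $\sigma_i$ are all independent. Write $\ell\circ F=\{\ell_f:f\in F\}$.

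**Proposition 1.** *Suppose that $\beta\ell_f\le b$ for all $f\in F$. With probability at least $1-\delta$,*
$$\sup_{f\in F}\big(R(f)-\hat R_\beta(f)\big)\le M\min\big\{\mathfrak R_{D_\rho}(\ell\circ F),\ \mathfrak R_D(\ell\circ F)\big\}+b\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*The same statement holds for $\hat R_\beta-R$. It holds for $|R-\hat R_\beta|$ if the sum defining $\mathfrak R$ is taken in absolute value, as in [13], or if $\log(1/\delta)$ is replaced by $\log(2/\delta)$.*

**Remark 1.** The two-sided bound is printed in [1] with neither of these conventions, and some such correction is necessary. Take no noise, $n=1$, and a single predictor whose loss is $0$ or $1$ with equal probability. The deviation is always $1/2$, whereas the printed bound tends to $0$ as $\delta\to1$.

**Remark 2.** Only the noisy complexity appears in [1], and it need not reflect the clean rate. Let $X$ be uniform on $[0,1]$, let $Y=+1$, and use the hinge loss. Let $F$ consist of the $\{1,2\}$-valued step functions with rational breakpoints. Then $G=0$ and $\mathfrak R_D(\ell\circ F)=0$. At each flipped example, however, the loss can be chosen freely in $\{2,3\}$, so $\mathfrak R_{D_\rho}(\ell\circ F)=\rho_{+1}$ for every $n$.

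## 5 Learning with Estimated Weights

The theorem in [1] asks that $q$ and the noise rates be accurately estimated. The tolerance $\gamma$ makes this condition precise.

Let $\hat q_i\ge0$ estimate $q_i=q(\hat Y_i|X_i)$, and let $\hat\rho_{\pm1}\ge0$ satisfy $\hat\kappa=1-\hat\rho_{+1}-\hat\rho_{-1}>0$. These estimates may depend on $S$ in any way. Define
$$\hat\beta_i=\frac{(\hat q_i-\hat\rho_{-\hat Y_i})_+}{\hat\kappa\,\hat q_i},\qquad \varepsilon=\max_i|\hat q_i-q_i|+\max_y|\hat\rho_y-\rho_y| ,$$
with $\hat\beta_i=0$ if $\hat q_i=0$.

**Proposition 2.** *If $\ell\le B$, every minimizer of $\sum_i\hat\beta_i\ell_f(Z_i)$ over $F$ satisfies the hypothesis of Theorem 1 with*
$$\gamma=\frac{B\varepsilon}{\kappa}\cdot\frac1n\sum_{i=1}^n\frac1{q_i}.$$
*Moreover, $E[1/q_i]\le2$, so $\gamma=O_P(\varepsilon)$.*

Consistency is therefore retained when $\varepsilon\to0$ in probability. The clean rate is retained when $\varepsilon$ is at most of that order.

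## 6 Proof

Sections 6.1–6.3 form the complete proof of the main theorem.

### 6.1 Proof of Lemma 1

By the noise model,
$$q(y|x)=(1-\rho_y)\,p(y|x)+\rho_{-y}\,p(-y|x)=\kappa\,p(y|x)+\rho_{-y}.$$
The first expression gives $p\le q/(1-\rho_y)$, so $p=0$ where $q=0$. The second gives $\beta=p/q$ elsewhere. Hence $\beta q=p$ and $0\le\beta\le1/(1-\rho_y)$. Since $X$ has the same law under $D$ and $D_\rho$, we get $E_{D_\rho}[\beta h]=E_D[h]$. Taking $h=1$ shows that $M\ge1$. ∎

### 6.2 Proof of Lemma 2

Independently for each $i$, keep $W_i=Z_i$ with probability $\beta_i/M$, and otherwise draw $W_i$ afresh from $D$. The $W_i$ are independent. For any $D$-integrable $h$, a fresh draw contributes zero on average to $h-E_D[h]$, so
$$E\big[h(W_i)-E_D[h]\,\big|\,S\big]=\frac{\beta_i}{M}\big(h(Z_i)-E_D[h]\big).\tag{2}$$
By Lemma 1, the right side has mean zero. As $h$ is arbitrary, $W_i\sim D$. Taking $h=\ell_f$ in (2) and averaging over $i$ gives (1). ∎

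Here $E[\,\cdot\,|S]$ is integration over the coins and fresh draws with $S$ fixed, so (1) holds for all $f$ simultaneously.

### 6.3 Proof of Theorem 1

The first assertion is Lemma 1. Put $H=E[G\,|\,S]$, where $G$ is computed on the sample $T$ of Lemma 2. By (1), $|\hat R_\beta(f)-\bar\beta R(f)|\le MH$ for all $f\in F$. Therefore,
$$\bar\beta R(\hat f)\le\hat R_\beta(\hat f)+MH\le\hat R_\beta(f)+\gamma+MH\le\bar\beta R(f)+\gamma+2MH ,$$
and taking the infimum over $f$ gives
$$\bar\beta\,\mathcal E(\hat f)\le2MH+\gamma .\tag{3}$$
Since $E[H]=E[G]$ and $\bar\beta\to1$ by the law of large numbers, (3) already transfers the rate. It remains to compute the stated probabilities.

We have $E[\beta_i]=1$, $E[\beta_i^2]\le M$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With $\lambda=1/(2M)$, Markov's inequality gives
$$P(\bar\beta\le\tfrac12)\le\big(e^{\lambda/2}E[e^{-\lambda\beta_1}]\big)^n\le e^{n(-\lambda/2+\lambda^2M/2)}=e^{-n/(8M)}.\tag{4}$$
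It also gives $P(H>E[G]/\delta)\le\delta$. With (3) and (4), this proves (a).

For (b), let $t=\log(1/\delta)$. By concavity, there are $a$ and $c>0$ such that $\psi(t+s)\le a+cs$ for all $s\ge0$, with equality at $s=1$. By the inequalities of Markov and Jensen,
$$P\big(H>\psi(t+1)\big)\le\frac{E(H-a)_+}{c}\le\frac{E(G-a)_+}{c}=\int_0^\infty P(G>a+cs)\,ds\le\int_0^\infty e^{-t-s}\,ds=\delta .$$
With (3) and (4), this proves (b). ∎

**Remark 3.** The fast rates mentioned in [1] transfer in the same way. Suppose that $f^*$ minimizes $R$ over $F$. Localized analyses such as [14] bound noise-free quantities of the form
$$G'=\sup_{f\in F}\Big\{\Big(1-\frac1{2M}\Big)\mathcal E(f)-\hat R_T(f)+\hat R_T(f^*)\Big\}\ge0 .$$
Subtracting (1) at $\hat f$ from (1) at $f^*$ gives $(\bar\beta-\frac12)\mathcal E(\hat f)\le M\,E[G'|S]+\gamma$. The computation in (4) with $\lambda=1/(4M)$ gives $P(\bar\beta\le\frac34)\le e^{-n/(32M)}$. Hence Theorem 1 also holds with $G'$, $4\gamma$ and $32M$ in place of $G$, $2\gamma$ and $8M$.

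### 6.4 Proof of Proposition 1

Without noise, the proposition is the classical Rademacher bound, which we use only here. It states that, for a class $\mathcal H$ of $[0,b]$-valued functions and i.i.d. $A_i\sim Q$, with probability at least $1-\delta$,
$$\sup_{h\in\mathcal H}\Big(E_Q[h]-\frac1n\sum_{i=1}^nh(A_i)\Big)\le\mathfrak R_Q(\mathcal H)+b\sqrt{\frac{\log(1/\delta)}{2n}} .$$
The same holds with the difference reversed, or with absolute values inside both suprema. These bounds follow from symmetrization and McDiarmid's inequality [13], [15].

Apply this with $Q=D_\rho$ and $\mathcal H=\{\beta\ell_f:f\in F\}$. It remains to bound $\mathfrak R_{D_\rho}(\mathcal H)$, which we do by a variant of the usual convexity proof of the contraction principle [16, Chapter 4].

In the construction of Section 6.2, put $\tau_i=\sigma_i$ when $Z_i$ is kept, and let $\tau_i$ be a fresh uniform sign otherwise. Given $S$, $T$ and the coins, $\tau$ is uniform on $\{\pm1\}^n$, so it is independent of $(S,T)$. Fresh signs have mean zero, and hence
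$$\sigma_i\beta_i\ell_f(Z_i)=M\,E[\tau_i\ell_f(Z_i)\,|\,S,\sigma]=M\,E[\tau_i\ell_f(W_i)\,|\,S,\sigma].$$
Sum over $i$, take the supremum over $f$, and apply Jensen's inequality. The two equalities bound $\mathfrak R_{D_\rho}(\mathcal H)$ by $M\mathfrak R_{D_\rho}(\ell\circ F)$ and $M\mathfrak R_D(\ell\circ F)$ respectively, with or without absolute values. The version with $\log(2/\delta)$ follows from the two one-sided bounds by a union bound. ∎

### 6.5 Proof of Proposition 2

Fix $i$ and drop the indices, writing $\rho$ for $\rho_{-\hat Y_i}$ and $\hat\rho$ for its estimate. Almost surely $q>0$. We have $\kappa\beta=1-\rho/q$ and $\hat\kappa\hat\beta=1-u$ for some $u\in[0,1]$, so
$$q\,(\kappa\beta-\hat\kappa\hat\beta)=uq-\rho .$$
If $\hat\rho<\hat q$, then $u=\hat\rho/\hat q$ and $uq-\rho=u(q-\hat q)+(\hat\rho-\rho)$. Otherwise $u=1$ and $0\le q-\rho\le(q-\hat q)+(\hat\rho-\rho)$. In both cases $|uq-\rho|\le\varepsilon$, and thus
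$$\Big|\beta_i-\frac{\hat\kappa}{\kappa}\hat\beta_i\Big|\le\frac{\varepsilon}{\kappa q_i}.$$

Multiplying all weights by $\hat\kappa/\kappa$ does not change the minimizer $\hat f$. Since $|\ell_{\hat f}-\ell_f|\le B$, it follows that $\hat R_\beta(\hat f)-\hat R_\beta(f)\le\gamma$ for every $f\in F$. Finally, $E[1/q_i\,|\,X_i]$ is the number of labels $y$ with $q(y|X_i)>0$, which is at most $2$. ∎

## 7 Conclusions and Future Work

We proved the theorem of Liu and Tao by writing the centered reweighted risk as a conditional average of noise-free estimation errors. Apart from Lemma 1, the proof uses nothing about labels, so it applies to any distribution shift with a bounded likelihood ratio.

We treated the accuracy of the estimates of $q$ and $\rho_{\pm1}$ as a hypothesis, as the theorem does, and did not revisit the particular estimators studied in [1]. A natural next question is whether a comparable identity exists when the weights have only a finite second moment.
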